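\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\tcbset{colback=white,colframe=black,boxrule=0.5pt,arc=2mm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\D}{\mathsf{D}}
\newcommand{\Alg}{\mathfrak{A}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\CT}{\mathcal{T}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\bare}{\mathrm{bare}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
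\newcommand{\polylog}{\operatorname{polylog}}

\begin{document}

\title{\Large Hamiltonian learning without a master equation:\\ metastability from exact spin--fermion dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recent algorithms learn a lattice Hamiltonian from its thermal metastable states, which are defined through a detailed-balanced Lindbladian. A system in contact with an environment follows a Lindbladian only approximately, and the known error bounds grow with size and time. We remove this approximation. We consider $n$ qubits with any finite-range Hamiltonian and any initial state. Each qubit is coupled linearly, with strength $\lambda$, to its own free Fermi reservoir. The reservoirs start in equilibrium at any fixed, known, positive temperature, and have a regular, strictly positive spectral density.

We prove an $H$-theorem for the exact unitary dynamics. For every fixed $\lambda>0$, the squared violation of a local equilibrium (KMS) identity, summed over sites and integrated over all time, is $O(n)$. This has three consequences.
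\begin{enumerate}
\item At small $\lambda$, independent of $n$, the state of the qubits averaged over a time $n\poly(1/\lambda)$ is $O(\lambda^2\log\frac1\lambda)$-locally metastable.
\item Outside a set of times of total length $O(n/(\lambda\eta)^2)$, a learner who sees only the qubits and does not know the reservoirs recovers every coefficient to accuracy $\eta\gtrsim\lambda^2$ from $\widetilde O(\eta^{-2})\log n$ copies. The threshold $\lambda^2$ is optimal.
\item For known reservoirs there is no threshold, at any coupling. If the reservoirs can be measured, the same number of copies gives every coefficient. If only the qubits of a large cube can be measured, a number of copies independent of $n$ gives all but an $\eta$ fraction of the coefficients to accuracy $\eta$.
\end{enumerate}
The main tool is a martingale-type concentration inequality for the fields that enter and leave the system.
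\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}

Hamiltonian learning asks for the interactions of a many-body system, given copies of a state that the system has reached. When that state is the Gibbs state, the problem has efficient solutions at every fixed temperature \cite{AAKS21,HKT22,BLMT24,CAN25}. At low temperature, however, a system may take exponentially long to reach its Gibbs state.

Bergamaschi \cite{Ber26} and Wang, Ye and Chen \cite{WYC26} therefore asked whether the states that nature prepares \emph{efficiently} are enough. They modeled nature by the Lindbladian of Chen, Kastoryano and Gily\'en \cite{CKG23}. This dynamics produces approximately stationary, or \emph{metastable}, states in polynomial time \cite{BCV25}, and both papers show how to learn from such states.

This answer rests on the Lindbladian. An actual system evolves unitarily together with its environment, at a coupling that does not shrink as the system grows. The reduced dynamics then has memory and does not fix the Gibbs state. Errors in the master equation accumulate, and at low temperature there is no fast mixing to remove them. Wang, Ye and Chen point out that the master equation need not describe the true long-time trajectory.

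In this paper we answer the question for a standard microscopic environment, with no Born, Markov or rotating-wave approximation. We do not approximate the trajectory. We show directly that the exact state can violate local equilibrium only for a limited total time. The argument uses no mixing assumption and no translation invariance, so it covers glassy systems.

\subsection{Main results}

\paragraph{Setup.} Let $\Lambda\subset\Z^d$ be a set of $n$ qubits, and let $\Gamma_\Lambda$ be the set of non-identity Pauli strings in $\Lambda$ of diameter at most $r$. A \emph{lattice Hamiltonian} is an operator $H=\sum_{P\in\Gamma_\Lambda}H_PP$ with $H_P\in[-1,1]$. We write $|G-H|_\infty=\max_P|G_P-H_P|$. For $j=(x,\mu)\in\Lambda\times\{1,2,3\}$, let $A_j$ be the $\mu$th Pauli operator at $x$. Fix $\beta\in(0,\infty)$ and set $f(\nu)=(1+e^{\beta\nu})^{-1}$.

Each site has its own free Fermi gas, with three flavors. The total Hamiltonian is the spin--fermion model \cite{Dav74}
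\begin{equation}\label{eq:model}
H_{\rm tot}=H+H_{R}+V,\qquad V=\lambda\sum_jA_j\otimes\xi_j(g),\qquad\lambda>0 .
\end{equation}
Here $H_R$ generates the free motion of the reservoirs, and $\xi_j(g)$ is a Hermitian field with spectral density $g(\nu)^2$. Section~\ref{sec:prelim} gives the precise definitions. We make the following assumption throughout.

\begin{assumption}\label{ass:g}
The function $g:\R\to(0,\infty)$ is smooth and even, and $\|g\|_2=1$. The correlation function $t\mapsto\int g^2(1-f)e^{-i\nu t}\rd\nu$ is integrable. The function $g^{-2}$ and its first two derivatives grow at most exponentially.
\end{assumption}

A Lorentzian $g^2$ is an example. At time zero the qubits are in an arbitrary state, and the reservoirs are thermal and uncorrelated with them. We write $\sigma_t$ for the exact joint state at time $t$, and $\rho_t$ for its restriction to the qubits. The learner knows $\Lambda$, $r$ and $\beta$. It neither knows nor controls the initial state. Constants $C,c>0$ depend only on $d,r,\beta,g$ unless we say otherwise.

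\subsubsection{An $H$-theorem for the exact dynamics}

The stationarity test of \cite{Ber26} measures a rate of change under a Lindbladian. We use the KMS identity itself, which makes sense for any Hamiltonian dynamics.

\begin{definition}[KMS test]\label{def:test}
Let $\tau_t$ be a Heisenberg dynamics and let $k\in C_c^\infty(\R)$ be a \emph{filter}. Put $\check k(t)=\frac1{2\pi}\int k(\nu)e^{-i\nu t}\rd\nu$ and $B[k]=\int\check k(t)\tau_t(B)\,\rd t$. For operators $O$ and $B$, define
\begin{equation}
Y(O,B,k)=O\,B[kf]-B[k(1-f)]\,O .
\end{equation}
\end{definition}

The operator $B[k]$ gives weight $k(\nu)$ to the part of $B$ that raises the energy by $\nu$. Every equilibrium state gives every test expectation zero.

\begin{tcolorbox}
\begin{theorem}[$H$-theorem, informal version of Theorem~\ref{thm:H}]\label{thm:Hintro}
Fix a local operator $O$ and a filter $k$. Let $Y_x$ be the translate to $x$ of the corresponding test of a coupling operator, taken with the dynamics \eqref{eq:model}. For every lattice Hamiltonian and every $\lambda>0$,
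\begin{equation}
\sum_{x}\int_0^\infty|\sigma_t(Y_x)|^2\,\rd t\le C_{O,k}\,(1+\lambda^{-2})\,n .
\end{equation}
\end{theorem}
\end{tcolorbox}

The integral runs over all times, and the bound has no term that grows with time.

\subsubsection{Metastability at fixed coupling}

Let $\CL_{H,x}$ be the Lindbladian of \cite{CKG23} with the three Pauli jumps at $x$, Metropolis weights and energy width $1/\beta$. A state $\rho$ is \emph{$\epsilon$-locally metastable} if $\|\CL_{H,x}[\rho]\|_1\le\epsilon$ for all $x$ \cite{BCV25,Ber26}. The exact dynamics produces such states, although $\CL_{H,x}$ does not depend on $g$.

\begin{tcolorbox}
\begin{theorem}[Metastability]\label{thm:meta}
Let $H$ be a lattice Hamiltonian, $0<\lambda\le\frac12$ and $T\ge n\lambda^{-C}$. For every site $x$,
\begin{equation}
\frac1T\int_0^T\big\|\CL_{H,x}[\rho_t]\big\|_1\,\rd t\le C\lambda^2\log\frac1\lambda .
\end{equation}
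In particular, $\bar\rho_T=\frac1T\int_0^T\rho_t\,\rd t$ is locally metastable with this error.
\end{theorem}
\end{tcolorbox}

\begin{remark}[Area law]
The structure theory of metastable states now applies to $\bar\rho_T$. For example, \cite{Ber26} proves that an $\epsilon$-locally metastable state has mutual information $\mathsf I(\mathsf A:\overline{\mathsf A})\le2\beta\|\partial_{\mathsf A}H\|+e^{C|\mathsf A|}\epsilon^c$, where $\partial_{\mathsf A}H$ collects the terms that cross the cut. So $\bar\rho_T$ obeys this area law with error $e^{C|\mathsf A|}\lambda^c$.
\end{remark}

\subsubsection{Learning from the exact state}

The exceptional sets of times below may depend on $H$ and on the initial state. The bounds on their length do not.

\begin{tcolorbox}
\begin{theorem}[Unknown reservoirs]\label{thm:unknown}
There is an algorithm, independent of $\lambda$ and $g$, with the following guarantee. Let $H$ be a lattice Hamiltonian, $0<\lambda\le\frac12$, $C\lambda^2\le\eta\le\frac12$ and $0<\delta\le\frac12$. For every $t$ outside a set of measure $Cn/(\lambda\eta)^2$, given
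\begin{equation}\label{eq:N}
N=O\big(\eta^{-2}\polylog(1/\eta)\log(n/\delta)\big)
\end{equation}
copies of $\rho_t$, the algorithm outputs $G$ with $|G-H|_\infty\le\eta$ with probability at least $1-\delta$. It runs in time $n\poly(N)$.
\end{theorem}
\end{tcolorbox}

A threshold of order $\lambda^2$ is necessary if the coupling is unknown (Proposition~\ref{prop:lower}). For known reservoirs the threshold disappears, and the coupling need not be small.

\begin{tcolorbox}
\begin{theorem}[Known reservoirs, arbitrary coupling]\label{thm:known}
Fix any $\lambda>0$, and suppose that the learner knows $\lambda$ and $g$. Let $H$ be a lattice Hamiltonian and $\eta,\delta\in(0,\frac12]$. Constants here may depend on $\lambda$.
\begin{enumerate}
\item[(a)] Suppose that the learner can measure the reservoirs as well as the qubits. For every $t$ outside a set of measure $Cn/\eta^2$, the number \eqref{eq:N} of copies of $\sigma_t$ suffices to find $G$ with $|G-H|_\infty\le\eta$, with probability at least $1-\delta$. Each measurement acts within a ball of radius $\polylog(1/\eta)$.
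\item[(b)] Suppose that the learner can measure only the qubits. There are $L_0,T_0,N_0$, depending on $\eta$ but not on $n$, such that the following holds when $\Lambda$ is a cube of side at least $L_0$. For every $t$ outside a set of measure $T_0$, single-qubit measurements on $N_0$ copies of $\rho_t$ give all but an $\eta$ fraction of the coefficients to accuracy $\eta$, with probability at least $0.99$. The processing time is $O_\eta(n)$.
\end{enumerate}
\end{theorem}
\end{tcolorbox}

\begin{remark}[Random waiting times]\label{rmk:avg}
The learner need not find a good time. Both theorems also hold if each copy is taken at an independent uniform time in $[0,T]$, with $T$ at least the stated bound on the exceptional set. Indeed, $|\frac1T\int_0^T\sigma_t(Y)\rd t|^2\le\frac1T\int_0^\infty|\sigma_t(Y)|^2\rd t$, and the proofs use only the smallness of the tests.
\end{remark}

\subsection{Discussion and related work}

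\paragraph{Learning from metastable states.} The classical problem was solved in \cite{JLMV24}, and the quantum problem in \cite{Ber26,WYC26}. Yang \cite{Yan26} improved the dependence on temperature. The quantum results all define their input through a Lindbladian. Corollary~I.2 of \cite{WYC26} allows another generator that is close in diamond norm, with an accuracy threshold that grows with $n$. Our learner uses the scheme of \cite{CAN25}, also used in \cite{Ber26}, which halves the error in each round by a local search. The estimator in Theorem~\ref{thm:known}(b) is a blockwise form of the maximum-entropy estimator of \cite{AAKS21}.

\paragraph{Derivations of master equations.} Davies \cite{Dav74} takes $\lambda\to0$ for a fixed system. Nathan and Rudner \cite{NR20} and Scandi and Alhambra \cite{SA25} derive quasi-local Lindbladians for many-body systems, with trajectory errors that grow with size and time. Slezak et al.\ \cite{SSA26} deduce polynomial-time thermalization in trace distance, at high temperature and with $\lambda=1/\poly(n)$. Theorem~\ref{thm:meta} has a weaker conclusion than thermalization, but it holds at every temperature with $\lambda$ independent of $n$.

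\paragraph{Return to equilibrium and entropy methods.} Convergence to the coupled equilibrium state is known for a fixed small system at weak coupling \cite{JP96,BFS00,DK11}, and at weak tunneling \cite{KMS15}. We ask instead what holds after polynomial time, uniformly over large systems. For Markov processes, local equilibrium follows from integrating the entropy production \cite{Hol71,LMR24,BCV25}. Theorem~\ref{thm:Hintro} is a Hamiltonian counterpart of that argument. Its proof uses the input--output relation of quantum optics \cite{GC85}, and an idea from Chatterjee's version of Stein's method \cite{Cha07}: bound an exponential moment by applying an equilibrium identity in the tilted state.

\paragraph{Limitations and open questions.} We treat only independent, linearly coupled Fermi reservoirs. For bosons the fields are unbounded and the input--output relation degenerates at zero frequency. The constants in Theorems~\ref{thm:unknown} and~\ref{thm:known}, including those built into the algorithms, come from compactness arguments. We do not bound their growth in $\beta$, nor the growth of $L_0,T_0,N_0$ in $1/\eta$. We give no gate count for Theorem~\ref{thm:known}(a). The main remaining question is whether, for known reservoirs, qubit measurements alone give every coefficient to arbitrary accuracy in polynomial time.

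\subsection{Technical overview}

\paragraph{Causality replaces the Markov property.} Under unitary dynamics the relative entropy to equilibrium is constant, so there is no entropy production to integrate. But a filtered coupling operator is exactly the difference of an incoming and an outgoing field. A field that has left does not affect later observables, and a field that has not arrived does not affect earlier ones. As a result, tests of the outgoing field at successive times behave like martingale differences. So do tests of the incoming field, in the opposite order.

\paragraph{Concentration from Lipschitz continuity.} In \cite{Ber26}, Lipschitz continuity of the test in the Hamiltonian makes the local search efficient. We apply the same principle to a different perturbation: we add the tests themselves to the Hamiltonian, starting from the latest. Each perturbed equilibrium state passes its own tests exactly. By causality, the later tests barely change the current one. This gives a sub-Gaussian bound on the sum of all tests. The Gibbs variational principle then bounds their values in any state by its relative entropy, which is $O(n)$.

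\paragraph{Returning to the qubits.} Gaussian integration by parts shows that deleting the reservoirs from a test changes its value by $O(\lambda^2)$, uniformly in time. The Lindbladian of \cite{CKG23} is a superposition of the resulting tests.

\paragraph{Soundness.} In the infinite system, the argument for uniqueness of the modular group shows that the tests detect every local change of the Hamiltonian, even to first order. Compactness turns this into a finite set of tests with a linear response. The same proof works with and without reservoirs.

\section*{Organization}
Section~\ref{sec:prelim} contains preliminaries, and Section~\ref{sec:H} proves the $H$-theorem. Section~\ref{sec:meta} proves Theorem~\ref{thm:meta}. Section~\ref{sec:learn} proves Theorems~\ref{thm:unknown} and~\ref{thm:known}(a), and Section~\ref{sec:qubits} proves Theorem~\ref{thm:known}(b). The lower bound is in Appendix~\ref{app:lower}.

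\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.} For a filter $k$, put
\[
w_k(t)=|(kf)\check{\ }(t)|+|(k(1-f))\check{\ }(t)|,\qquad \|k\|_{(q)}=\int(1+|t|)^qw_k(t)\,\rd t .
\]
Fix a real even $\chi_1\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and let $\chi_\Omega(\nu)=\chi_1(\nu/\Omega)$. Then $B[\chi_\Omega]\to B$ as $\Omega\to\infty$. We write $P\ni x$ if $P$ acts nontrivially at $x$, and $\D(\cdot\|\cdot)$ for the relative entropy.

\subsection{The reservoirs}

At site $x$, take the $C^*$-algebra generated by a Hermitian unitary $\gamma_x$ and by fields $\phi_j(h)$, where $j=(x,\mu)$ and $h\in L^2(\R)$. The fields are linear in $h$, anticommute with $\gamma_x$, and satisfy
\[
\phi_j(h)^\dagger=\phi_j(h^\sharp),\qquad h^\sharp(\nu)=\overline{h(-\nu)},\qquad\{\phi_j(h)^\dagger,\phi_{j'}(h')\}=2\delta_{jj'}\langle h,h'\rangle .
\]
In particular $\|\phi_j(h)\|\le\sqrt2\|h\|_2$. The free dynamics fixes $\gamma_x$ and sends $\phi_j(h)$ to $\phi_j(e^{i\nu t}h)$. Let $\Alg_\Lambda$ be the tensor product of these algebras and the qubits, so that different sites commute.

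The fields in \eqref{eq:model} are $\xi_j(h)=i\gamma_x\phi_j(h)$. They satisfy the same relations as the $\phi_j(h)$, and describe free fermions with one-particle energies $\nu\ge0$. The factor $\gamma_x$ is a bookkeeping device, known as a Klein factor. With $c_j=\gamma_xA_j$, the coupling is
\[
V=i\lambda\sum_jc_j\phi_j(g).
\]
The \emph{parity at $x$} changes the sign of $\gamma_x$ and of the fields $\phi_j$ at $x$. The qubits and the $\xi_j$ generate exactly the operators that are even at every site. We extend their states to $\Alg_\Lambda$ by requiring invariance under all parities, and call such states \emph{even}. We write $\tau^H$ for the dynamics \eqref{eq:model}. It commutes with all parities.

\subsection{KMS states}

Let $\tau$ be a strongly continuous dynamics on a unital $C^*$-algebra. We use three standard facts.

\begin{fact}[{\cite[Section 5.3.1]{BR97}}]\label{fact:kms}
A state $\omega$ is KMS at inverse temperature $\beta$ if $\omega(O\tau_{i\beta}(B))=\omega(BO)$ for all $O,B$ in some dense invariant $*$-algebra of entire elements. The identity then holds for all $O$ and all entire $B$, so $\omega(Y(O,B,k))=0$ for all $O,B,k$. Moreover, $\{X:\omega(X^\dagger X)=0\}$ is a two-sided ideal.
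\end{fact}

\begin{fact}[Perturbation theory; {\cite[Section 5.4.1]{BR97}, \cite[Chapter 12]{OP93}}]\label{fact:pert}
For Hermitian $W$, let $\tau^{(W)}$ be the dynamics with $W$ added to the Hamiltonian. There is a bijection $\omega\mapsto\omega_W$ from the KMS states of $\tau$ to those of $\tau^{(W)}$. For fixed $\omega$ there is a real-analytic function $\Phi$, with $\Phi(0)=0$, such that for all states $\sigma$,
\begin{equation}\label{eq:araki}
\D(\sigma\|\omega_W)=\D(\sigma\|\omega)+\beta\sigma(W)+\Phi(W).
\end{equation}
\end{fact}

For matrices, $\Phi(W)$ is the change in the logarithm of the partition function. By \eqref{eq:araki}, $\Phi(W)$ is the maximum of $-\beta\sigma(W)-\D(\sigma\|\omega)$, attained at $\sigma=\omega_W$. Hence
\begin{equation}\label{eq:var}
-\beta\sigma(W)\le\D(\sigma\|\omega)+\Phi(W),\qquad\Phi(W)-\Phi(W')\le-\beta\,\omega_W(W-W') .
\end{equation}
In particular $|\Phi(W)-\Phi(W')|\le\beta\|W-W'\|$.

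\begin{fact}[{\cite[Sections 5.2.4 and 5.3.1]{BR97}}]\label{fact:unique}
The free dynamics, acting trivially on the qubits, has exactly one even KMS state $\omega_0$. It is the product of the maximally mixed state and the quasi-free thermal states of the reservoirs.
\end{fact}

For finite $\Lambda$, it follows that $\omega^H:=(\omega_0)_{H+V}$ is the only even KMS state of $\tau^H$. By \eqref{eq:araki}, our initial state satisfies
\begin{equation}\label{eq:budget}
\D(\sigma_0\|\omega^H)\le n\log2+2\beta\|H+V\|\le C(1+\lambda)n .
\end{equation}

\subsection{Lieb--Robinson bounds}

Regard a qubit and its reservoir as one site. Then $H_R+V$ is a sum of on-site terms, which do not enter the Lieb--Robinson bound \cite[Section 3]{NSY19}. For $X,X'$ supported on $S,S'$,
\begin{equation}\label{eq:LR}
\|[\tau^H_t(X),X']\|\le C|S|\,\|X\|\|X'\|\min\{1,e^{v|t|-\dist(S,S')}\},
\end{equation}
where $C$ and $v$ depend only on $d$ and $r$. The dynamics also exists for infinite $\Lambda$, as a norm limit. If $B$ is supported at one site, then
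\begin{equation}\label{eq:duhamel}
\tau^G_t(B)-\tau^H_t(B)=i\int_0^t\tau^G_{t-s}\big([G-H,\tau^H_s(B)]\big)\,\rd s,\qquad\sum_P\|[P,\tau^H_s(B)]\|\le C(1+|s|)^d\|B\| .
\end{equation}
All of this also holds without reservoirs.

\section{The KMS test and the $H$-theorem}\label{sec:H}

\subsection{Incoming and outgoing fields}

Write $\tau=\tau^H$. Since $i[H+V,\phi_j(h)]=-2\lambda\langle g,h\rangle c_j$, the fields satisfy
\begin{equation}\label{eq:eom}
\tau_t\big(\phi_j(e^{-i\nu t}h)\big)=\phi_j(h)-2\lambda\int_0^t\langle g,e^{-i\nu s}h\rangle\,\tau_s(c_j)\,\rd s .
\end{equation}
Take $h=h_k:=k/(4\pi\lambda g)$ for a filter $k$. The limits $t\to\pm\infty$ exist in norm, and define the outgoing ($+$) and incoming ($-$) fields
\begin{equation}\label{eq:apm}
a_j^\pm(k)=\phi_j(h_k)-\int_0^{\pm\infty}\check k(t)\,\tau_t(c_j)\,\rd t .
\end{equation}
By the left side of \eqref{eq:eom}, for each fixed sign the $a^\pm_j(k)$ obey the same relations as the $\phi_j(h_k)$. For the same reason $\tau_s(a_j^\pm(k))=a_j^\pm(e^{i\nu s}k)$, and hence $a^\pm_j(k)[k']=a^\pm_j(kk')$. Subtracting the two formulas gives the input--output relation
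\begin{equation}\label{eq:io}
c_j[k]=a_j^-(k)-a_j^+(k).
\end{equation}
Define
\[
Y^\pm(O,j,k)=O\,a^\pm_j(kf)-a_j^\pm(k(1-f))\,O .
\]
If $k$ is supported in $[-\Omega,\Omega]$, this is the test $Y(O,B,k)$ of the Hermitian operator $B=a_j^\pm(\chi_\Omega)$. By \eqref{eq:io}, $Y(O,c_j,k)=Y^-(O,j,k)-Y^+(O,j,k)$.

\begin{definition}[Templates]
A \emph{monomial} is a product of Paulis, Klein factors and fields $\phi_{j'}(h)$ with $h\in C_c^\infty$, scaled to have norm at most $1$. A \emph{full template} is a tuple $(O,j,k,\pm)$, where the monomial $O$ is odd at the site of $j$ and even at all other sites. Its test is $Y^\pm(O,j,k)$.

A \emph{bare template} is a tuple $(O,j,k)$, where $O$ is a Pauli string. Its test is $Y_\bare(O,A_j,k)$, which is Definition~\ref{def:test} for the dynamics of the qubits alone.

In both cases we require the Gevrey bounds $\|k^{(m)}\|_\infty\le C_k^{m+1}(m!)^2$, which imply $w_k(t)\le C_k'e^{-c_k\sqrt{|t|}}$. We write $Y^H_x$ for the test of the template translated by $x$, and set $Y^H_x=0$ if the translate does not fit in $\Lambda$.
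\end{definition}

Gevrey filters are dense in $C_c^\infty$. The test of a full template is even at every site, so its real and imaginary parts are physical observables. If $O$ has any other parities, the test vanishes in every even state.

\begin{lemma}\label{lem:char}
Let $\Lambda$ be finite or infinite. An even state on $\Alg_\Lambda$ in which all full tests vanish is KMS for $\tau^H$. A state of the qubits in which all bare tests vanish is KMS for $H$.
\end{lemma}

\begin{proof}
Call the state $\psi$. By density and parity, $\psi(O\tau_{i\beta}(B))=\psi(BO)$ for all $O\in\Alg_\Lambda$ and all $B=a_j^\pm(k)$. The entire elements $B$ with this property form an algebra, because
\[
\psi(O\tau_{i\beta}(B_1)\tau_{i\beta}(B_2))=\psi(B_2O\tau_{i\beta}(B_1))=\psi(B_1B_2O).
\]
The $a^\pm_j(k)$ generate an invariant $*$-algebra. By \eqref{eq:io}, its closure contains every $\tau_t(c_j)$. By \eqref{eq:apm}, it then contains every field. It also contains $c_{(x,1)}c_{(x,2)}c_{(x,3)}=i\gamma_x$, so it is all of $\Alg_\Lambda$. Now apply Fact~\ref{fact:kms}. In the bare case, use the operators $A_j[k]$ instead.
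\end{proof}

The main result of this section is the following.

\begin{theorem}[$H$-theorem]\label{thm:H}
Let $\Lambda$ be finite, $H$ a lattice Hamiltonian, $\lambda>0$, and $\sigma$ any state on $\Alg_\Lambda$. Put $\sigma_t=\sigma\circ\tau^H_t$ and $S=(\lambda^{-2}+\lambda^{-1})\,\D(\sigma\|\omega^H)$.
\begin{enumerate}
\item[(i)] For each full template there is a constant $C'$, independent of $\Lambda,H,\lambda,\sigma$, such that
\[
\sum_x\int_\R|\sigma_t(Y^H_x)|^2\rd t\le C'S\qquad\text{and}\qquad\sum_x|\sigma(Y^H_x)|^2\le C'S .
\]
\item[(ii)] Let $j=(x,\mu)$, and let $k$ be a filter supported in $[-\Omega,\Omega]$, with $\Omega\ge1$. Then
\[
\int_\R\sup_O\big|\sigma_t\big(Y(\gamma_xO,c_j,k)\big)\big|^2\rd t\le Ce^{C\Omega}\,\|k\|_{(2)}^2\,S,
\]
where the supremum is over all operators on the $n$ qubits with $\|O\|\le1$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:Hintro} follows from (i), \eqref{eq:io} and \eqref{eq:budget}.

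\subsection{Concentration for causal tests}

For $q\ge0$, let $p_q(s)=(1+s)^q$ if $s\ge0$, and $p_q(s)=(1+|s|)^{-2}$ if $s<0$. Then
\begin{equation}\label{eq:psum}
\sum_{m\ge0}p_q(s-m)\le3(1+|s|)^{q+1}.
\end{equation}
The next lemma needs commutators to decay in only one direction of time.

\begin{lemma}\label{lem:azuma}
Let $\omega$ be a KMS state of $\tau$, and let $k$ be a filter. For $x$ in a finite set and $m\in\Z$, let $B_x$ be Hermitian, let $\|O_{m,x}\|\le1$, and put $Y_{m,x}=Y(O_{m,x},B_x,k)$. Suppose that
\[
\|[Y_{m,y},\tau_s(B_x)]\|\le\kappa_{xy}(s)\qquad\text{for all }m,x,y,s,
\]
and that every row sum and column sum of $\kappa(s)$ is at most $Kp_q(s)$. Then for every state $\sigma$ and every $t_0\in\R$,
\begin{equation}
\sum_{m,x}\big|\sigma\big(\tau_{t_0+m}(Y_{m,x})\big)\big|^2\le12\beta^{-1}K\,\|k\|_{(q+2)}\,\D(\sigma\|\omega).
\end{equation}
The same holds with $p_q(-s)$ in place of $p_q(s)$.
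\end{lemma}

\begin{proof}
It is enough to treat finitely many $m$. Number the pairs $(m,x)$ as $\alpha=1,\dots,N$, so that $m$ is nondecreasing. Write $Y_\alpha=\tau_{t_0+m}(Y_{m,x})$, which is a test of the operator $\tau_{t_0+m}(B_x)$. Given $z\in\mathbb C^N$, put
\[
X_\alpha=\tfrac12\big(\bar z_\alpha Y_\alpha+z_\alpha Y_\alpha^\dagger\big),\qquad W_\alpha=-\beta^{-1}\sum_{\alpha'\ge\alpha}X_{\alpha'},\qquad W_{N+1}=0 .
\]

\noindent\textbf{Step 1: one test in the perturbed state.} Let $\widetilde Y_\alpha$ be the test with the same two operators and the same filter as $Y_\alpha$, but formed with the dynamics $\tau^{(W_\alpha)}$. Then $\omega_{W_\alpha}(\widetilde Y_\alpha)=0$. Duhamel's formula gives
\[
\|\tau^{(W)}_u(B)-\tau_u(B)\|\le\Big|\int_0^u\|[W,\tau_s(B)]\|\,\rd s\Big| ,
\]
with the unperturbed dynamics inside the commutator. Let $\alpha=(m,x)$ and $\alpha'=(m',y)$. Since $B_x$ is Hermitian, $\|[X_{\alpha'},\tau_{t_0+m+s}(B_x)]\|\le|z_{\alpha'}|\,\kappa_{xy}(s-m'+m)$. Therefore
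\[
|\omega_{W_\alpha}(Y_\alpha)|\le\|Y_\alpha-\widetilde Y_\alpha\|\le\beta^{-1}\sum_{\alpha'}M_{\alpha\alpha'}|z_{\alpha'}|,
\]
where
\[
M_{\alpha\alpha'}=\mathbf 1[m'\ge m]\int w_k(u)\,\Big|\int_0^u\kappa_{xy}(s-m'+m)\,\rd s\Big|\,\rd u .
\]
By \eqref{eq:psum}, all row and column sums of $M$ are at most $M_0:=3K\|k\|_{(q+2)}$. Hence $\|M\|\le M_0$.

\medskip\noindent\textbf{Step 2: the exponential moment.} By the second inequality in \eqref{eq:var}, $\Phi(W_\alpha)-\Phi(W_{\alpha+1})\le\omega_{W_\alpha}(X_\alpha)$. Summing over $\alpha$ gives
\[
\Phi(W_1)\le\beta^{-1}\sum_{\alpha,\alpha'}|z_\alpha|M_{\alpha\alpha'}|z_{\alpha'}|\le\beta^{-1}M_0\|z\|_2^2 .
\]

\noindent\textbf{Step 3: duality.} The first inequality in \eqref{eq:var} now gives
\[
\operatorname{Re}\sum_\alpha\bar z_\alpha\sigma(Y_\alpha)\le\D(\sigma\|\omega)+\beta^{-1}M_0\|z\|_2^2 .
\]
Choose $z_\alpha=\beta\sigma(Y_\alpha)/(2M_0)$. This yields $\sum_\alpha|\sigma(Y_\alpha)|^2\le4\beta^{-1}M_0\D(\sigma\|\omega)$, as claimed. For $p_q(-s)$, number the pairs so that $m$ is nonincreasing.
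\end{proof}

\subsection{Proof of Theorem~\ref{thm:H}}

\begin{proof}
We treat the outgoing fields. The incoming fields satisfy the same estimates with $s$ replaced by $-s$. Fix the flavor $\mu$ and label the fields by their site. Choose $\Omega\ge1$ so that $k$ is supported in $[-\Omega,\Omega]$. Put $\chi=\chi_\Omega$, $h=\chi/(4\pi\lambda g)$ and $B_x=a_x^+(\chi)$.

Let $O_y$ have norm at most $1$, and be odd at $y$ and even elsewhere. Write $[\cdot,\cdot]_\pm$ for the anticommutator if $y=x$, and for the commutator otherwise. The Leibniz rule gives
\begin{equation}\label{eq:leibniz}
\|[Y(O_y,B_y,k),\tau_s(B_x)]\|\le\int w_k(u)\,\|[\tau_u(B_y),\tau_s(B_x)]_\pm\|\,\rd u+\|k\|_{(0)}\|B_y\|\,\|[O_y,\tau_s(B_x)]_\pm\| .
\end{equation}
The first bracket on the right vanishes for $y\ne x$. For $y=x$ it is the scalar $2\int h^2e^{i\nu(s-u)}\rd\nu$. Integrate by parts twice and use Assumption~\ref{ass:g}. Since $1+|s|\le(1+|u|)(1+|s-u|)$, the first term in \eqref{eq:leibniz} is at most
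\[
\delta_{xy}\,Ce^{C\Omega}\lambda^{-2}\|k\|_{(2)}(1+|s|)^{-2}.
\]
For the second term, $\|B_y\|\le Ce^{C\Omega}\lambda^{-1}$, and \eqref{eq:apm} gives
\begin{equation}\label{eq:causal}
\|[O_y,\tau_s(B_x)]_\pm\|\le\|[O_y,\phi_x(e^{i\nu s}h)]_\pm\|+\int_0^\infty|\check\chi(t-s)|\,\|[O_y,\tau_t(c_x)]_\pm\|\,\rd t .
\end{equation}

\noindent\textbf{Part (i).} Here the $O_y$ are translates of one monomial, and constants may depend on the template. The first term of \eqref{eq:causal} vanishes unless $x$ is in the support of $O_y$. In that case it is bounded by a finite sum of terms $|\langle h',e^{i\nu s}h\rangle|$ with $h'\in C_c^\infty$, and so by $C\lambda^{-1}(1+|s|)^{-2}$.

By \eqref{eq:LR}, the sum of $\|[O_y,\tau_t(c_x)]_\pm\|$ over either $x$ or $y$ is at most $C(1+|t|)^d$. Since $\check\chi$ is a Schwartz function,
\[
\int_0^\infty|\check\chi(t-s)|(1+t)^d\,\rd t\le Cp_d(s).
\]
So Lemma~\ref{lem:azuma} applies with $q=d$ and $K=C(\lambda^{-2}+\lambda^{-1})$. Integrating over $t_0\in[0,1]$ gives the first bound. Keeping only $t_0=m=0$ gives the second.

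\medskip\noindent\textbf{Part (ii).} Here there is a single site, and $O_x=\gamma_xO$. This operator anticommutes with the fields at $x$, so the first term of \eqref{eq:causal} is zero. The second is at most $2\int_{-s}^\infty|\check\chi|\le Cp_0(s)$, uniformly in $O$ and $\Omega\ge1$. So Lemma~\ref{lem:azuma} applies with $q=0$ and $K=Ce^{C\Omega}\|k\|_{(2)}(\lambda^{-2}+\lambda^{-1})$.

At each time $t_0+m$, choose the operator $O$ that maximizes the outgoing test, and then integrate over $t_0\in[0,1]$. Do the same for the incoming test, and combine the two bounds using \eqref{eq:io}.
\end{proof}

\section{Metastability of the reduced state}\label{sec:meta}

We now return to the product initial state $\sigma=\sigma_0$.

\subsection{Removing the reservoirs from a test}

The following lemma is a local form of the time-uniform estimates for Gaussian baths in \cite{NR20}.

\begin{lemma}\label{lem:born}
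For every $t$, every $j=(x,\mu)$, every filter $k$, and every operator $O$ on the qubits with $\|O\|\le1$,
\[
\big|\sigma_t\big(Y(\gamma_xO,c_j,k)\big)-\tr[\rho_t\,Y_\bare(O,A_j,k)]\big|\le C\lambda^2\|k\|_{(d+1)} .
\]
\end{lemma}

\begin{proof}
Let $A(s)=e^{iHs}A_je^{-iHs}$. Replacing $\tau_u(c_j)$ by $\gamma_xA(u)$ turns the first test into the second. By Duhamel's formula,
\[
\tau_u(c_j)-\gamma_xA(u)=i\int_0^u\tau_{u-s}\big([V,\gamma_xA(s)]\big)\rd s=i\lambda\sum_{j'}\int_0^u\tau_{u-s}\big(Z_{j'}(s)\phi_{j'}(g)\big)\rd s .
\]
If $j'$ is at a site $y\neq x$, then $Z_{j'}(s)=i\gamma_x\gamma_y[A_{j'},A(s)]$. If $j'$ is at $x$, then $Z_{j'}(s)=-i\{A_{j'},A(s)\}$. By \eqref{eq:LR}, $\sum_{j'}\|Z_{j'}(s)\|\le C(1+|s|)^d$. So it suffices to prove
\begin{equation}\label{eq:onefield}
\big|\sigma\big(\tau_{t_1}(X_1)\,\tau_{t_2}(X_2\phi_{j'}(g))\big)\big|\le C\lambda\|X_1\|\|X_2\|
\end{equation}
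for all $t_1,t_2$, where $X_1=\gamma_xO$ and $X_2$ is $Z_{j'}(s)$ or its adjoint. The terms with the opposite operator order follow by complex conjugation.

Write $\phi=\phi_{j'}$ and $|h|_*=\int|\langle g,e^{i\nu s}h\rangle|\,\rd s$. This quantity does not change when $h$ is multiplied by $e^{i\nu t}$. By Assumption~\ref{ass:g} and the evenness of $g$, it is finite for $h=(1-f)g$, $fg$ and $g$. Equation \eqref{eq:eom} gives
\begin{equation}\label{eq:freefield}
\|\tau_t(\phi(h))-\phi(e^{i\nu t}h)\|\le2\lambda|h|_* .
\end{equation}
In \eqref{eq:onefield} we may therefore replace $\tau_{t_2}(\phi(g))$ by $\phi(h)$ with $h=e^{i\nu t_2}g$, within the allowed error.

Put $X=\tau_{t_1}(X_1)\tau_{t_2}(X_2)$, which is odd at the site of $j'$. In the state $\sigma$, the reservoir at that site is a tensor factor in its free KMS state. Hence $\sigma(X\phi(fh))=\sigma(\phi((1-f)h)X)$, and so
\[
\sigma(X\phi(h))=\sigma\big(\{X,\phi(h')\}\big),\qquad h'=(1-f)h .
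\]
By \eqref{eq:freefield}, $\phi(h')$ is within $2\lambda|h'|_*$ of $\tau_{t_i}(\phi(e^{-i\nu t_i}h'))$. That operator commutes or anticommutes with $\tau_{t_i}(X_i)$, according to the parity of $X_i$. The Leibniz rule gives $\|\{X,\phi(h')\}\|\le8\lambda|h'|_*\|X_1\|\|X_2\|$, which proves \eqref{eq:onefield}.
\end{proof}

\subsection{The Lindbladian as a superposition of tests}

In this subsection, filters refer to the dynamics of the qubits alone. Fix $A=A_j$, and let $A_\nu$ be the part of $A$ that raises the energy by $\nu$. The Lindbladian of \cite{CKG23} with jump $A$ is
\begin{equation}\label{eq:ckg}
\CL^\dagger[O]=\sum_{\nu,\nu'}\alpha(\nu,\nu')\Big(A_{\nu'}^\dagger OA_\nu-\tfrac12\{A_{\nu'}^\dagger A_\nu,O\}-\tfrac12\tanh\tfrac{\beta(\nu-\nu')}4\,[A_{\nu'}^\dagger A_\nu,O]\Big),
\end{equation}
where
\[
\alpha(\nu,\nu')=\frac\beta{\sqrt{2\pi}}\int\min\{1,e^{-\beta u-1/2}\}\,e^{-\beta^2[(u-\nu)^2+(u-\nu')^2]/4}\,\rd u .
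\]
The function $\alpha$ and all its derivatives are bounded. Detailed balance is the identity $\alpha(-\nu',-\nu)=e^{\beta(\nu+\nu')/2}\alpha(\nu,\nu')$ \cite{CKG23}.

\begin{lemma}\label{lem:super}
There is a smooth function $b$, independent of $H$ and bounded together with all its derivatives, such that
\[
\CL^\dagger[O]=\sum_{\nu,\nu'}b(\nu,\nu')\Big(f(\nu)\,[A_{\nu'}^\dagger,O]A_\nu-(1-f(\nu))\,A_\nu[A_{\nu'}^\dagger,O]\Big).
\]
\end{lemma}

\begin{proof}
Let $q=f((\nu-\nu')/2)$. The bracket in \eqref{eq:ckg} equals $q[A_{\nu'}^\dagger,O]A_\nu+(1-q)A_{\nu'}^\dagger[O,A_\nu]$. In the second term substitute $(\nu,\nu')\to(-\nu',-\nu)$, which preserves $q$. Since $A_{-\nu}=A_\nu^\dagger$, that term contributes
\[
-\alpha(-\nu',-\nu)(1-q)\,A_\nu[A_{\nu'}^\dagger,O].
\]
By detailed balance, $\alpha(-\nu',-\nu)(1-q)=e^{\beta\nu}\alpha(\nu,\nu')q$. So we can take $b=\alpha(\nu,\nu')q+\alpha(-\nu',-\nu)(1-q)$.
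\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Choose a real $\theta\in C_c^\infty(-1,1)$ whose integer translates $\theta_m$ satisfy $\sum_m\theta_m^2=1$. Write
\[
b(\nu,\nu')\theta_m(\nu)\theta_{m'}(\nu')=\iint b_{mm'}(s,s')\,e^{i\nu s+i\nu's'}\,\rd s\,\rd s' .
\]
Each moment of $|b_{mm'}|$ is bounded uniformly in $m,m'$. Lemma~\ref{lem:super} becomes
\begin{equation}\label{eq:super}
\CL^\dagger[O]=\sum_{m,m'}\iint b_{mm'}(s,s')\;Y_\bare\Big(\big[A[\theta_{m'}e^{-i\nu s'}]^\dagger,O\big],\,A,\,\theta_me^{i\nu s}\Big)\rd s\,\rd s' .
\end{equation}

For a small constant $c$ we have $\|e^{\pm cH}Ae^{\mp cH}\|\le2$; see \cite{CR25}. Also $A[k]=(e^{\pm cH}Ae^{\mp cH})[ke^{\mp c\nu}]$. Hence $\|A[k]\|\le Ce^{-c|m|}$ when $k$ is $e^{i\nu s}$ times one of $\theta_m$, $\theta_mf$, $\theta_m(1-f)$. For $\|O\|\le1$, the first argument of the test in \eqref{eq:super} thus has norm at most $Ce^{-c|m'|}$. The terms with $|m|>\Omega-1$ have total norm at most $Ce^{-c\Omega}$.

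For the remaining terms, $\|\theta_me^{i\nu s}\|_{(q)}\le C_q(1+|s|)^q$. Combine Lemma~\ref{lem:born}, Theorem~\ref{thm:H}(ii), the bound \eqref{eq:budget} and Cauchy--Schwarz in $t$. This gives
\[
\frac1T\int_0^T\sup_{\|O'\|\le1}\big|\tr[\rho_tY_\bare(O',A,\theta_me^{i\nu s})]\big|\,\rd t\le C(1+|s|)^{d+1}\Big(\lambda^2+\frac{e^{C\Omega}}\lambda\sqrt{\frac nT}\Big).
\]
Now take the supremum over $O$ in \eqref{eq:super} at each time, and sum over $m$, $m'$ and the three jumps:
\[
\frac1T\int_0^T\|\CL_{H,x}[\rho_t]\|_1\,\rd t\le C\Big(e^{-c\Omega}+\Omega\lambda^2+\frac{e^{C\Omega}}\lambda\sqrt{\frac nT}\Big).
\]
The theorem follows by choosing $\Omega=1+\frac2c\log\frac1\lambda$.
\end{proof}

\section{Learning every coefficient}\label{sec:learn}

We treat two models at once. The \emph{bare model} uses states of the qubits and bare templates. The \emph{full model} uses even joint states and full templates, at a fixed $\lambda>0$. Constants depend only on $d,r,\beta$ in the bare model, and also on $\lambda,g$ in the full model.

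In both models, \eqref{eq:LR}, \eqref{eq:duhamel} and the decay of $w_k$ give, for each template,
\begin{equation}\label{eq:lip}
\|Y_x^G-Y_x^H\|\le C\sum_P|G_P-H_P|\,e^{-c\sqrt{\dist(x,P)}} ,
\end{equation}
with constants depending on the template. To see this, split the time integral at $|t|=\dist(x,P)/(2v)$. In the full model, note that the first term of \eqref{eq:apm} does not depend on the Hamiltonian.

\subsection{Soundness}

\begin{lemma}[Soundness]\label{lem:sound}
In either model, for each $\zeta\in(0,1]$ there are a finite set $\CT$ of templates and a constant $c_0>0$ with the following property. Let $\Lambda$ be finite, $x\in\Lambda$ and $\eta>0$. Let $G,H$ be lattice Hamiltonians with $|G-H|_\infty\le\eta$, and let $\psi$ be a state with $\max_\CT|\psi(Y_x^H)|\le c_0$. Then
\[
\max_{P\ni x}|G_P-H_P|\ge\zeta\eta\quad\Longrightarrow\quad\max_\CT\big|\psi(Y^G_x-Y^H_x)\big|\ge c_0\eta .
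\]
\end{lemma}

\begin{proof}
\textbf{Step 1: passing to a limit.} List countably many templates, covering every $j$ and sign, a dense set of filters, and monomials with dense span in each relevant parity sector. Suppose the lemma fails. Then for each $m$ there is a counterexample $(\Lambda_m,H_m,G_m,\eta_m,\psi_m)$ for the first $m$ templates and $c_0=1/m$. Translate it so that $x=0$. Put $U_m=(G_m-H_m)/\eta_m$, whose coefficients lie in $[-1,1]$.

Extend the states to all of $\Z^d$, keeping them even. Pass to a subsequence along which $\Lambda_m,H_m,G_m,U_m$ converge pointwise and $\psi_m$ converges weak-$*$. Call the limits $\Lambda,H,G,U,\psi$, and restrict $\psi$ to $\Lambda$. Then $\max_{P\ni0}|U_P|\ge\zeta$. By \eqref{eq:lip}, all tests of $H$ vanish in $\psi$. By Lemma~\ref{lem:char}, $\psi$ is KMS for the dynamics $\tau=\tau^H$ of the model.

Let $j=(0,\mu)$. Put $B=A_j$ in the bare model, and $B=c_j$ in the full model. By \eqref{eq:duhamel} and dominated convergence, $(\tau_t^{G_m}(B)-\tau_t^{H_m}(B))/\eta_m$ converges in norm to
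\[
Z(t)=i\int_0^t\tau^G_{t-s}\big([U,\tau_s(B)]\big)\,\rd s .
\]
All these operators are bounded by $C(1+|t|)^{d+1}$. The function $Z$ is continuous, and $Z(t)/t\to i[U,B]$ as $t\to0$. Put $Z[k]=\int\check k(t)Z(t)\,\rd t$. The counterexamples satisfy $|\psi_m(Y^{G_m}_0-Y^{H_m}_0)|/\eta_m\to0$ for every listed template. Using \eqref{eq:io} in the full model, and then density and parity, we obtain
\begin{equation}\label{eq:Ztest}
\psi\big(O\,Z[ke^{-\beta\nu}]\big)=\psi\big(Z[k]\,O\big)\qquad\text{for all $O$ and all filters $k$}.
\end{equation}

\noindent\textbf{Step 2: periodicity.} We adapt the usual proof that a KMS state determines its dynamics \cite[Section 5.3.1]{BR97}. Let $O=O'[k']$ for some operator $O'$ and filter $k'$, and define
\[
F(z)=\psi\big(\tau_z(O)\,Z[\chi_\Omega e^{i\nu z}]\big).
\]
This function is entire, and it grows at most polynomially on the strip $0\le\operatorname{Im}z\le\beta$. For real $t$, apply \eqref{eq:Ztest} and then the KMS identity:
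\[
F(t+i\beta)=\psi\big(Z[\chi_\Omega e^{i\nu t}]\,\tau_{t+i\beta}(O)\big)=\psi\big(\tau_t(O)\,Z[\chi_\Omega e^{i\nu t}]\big)=F(t).
\]
So $F$ is periodic and polynomially bounded on $\mathbb C$, and is therefore constant.

Letting $\Omega\to\infty$ gives $\psi(\tau_t(O)Z(t))=\psi(OZ(0))=0$. Dividing by $t$ and letting $t\to0$ gives $\psi(O[U,B])=0$. By density we may take $O=[U,B]^\dagger$. Hence $\psi([U,A_j]^\dagger[U,A_j])=0$.

By Fact~\ref{fact:kms}, $\psi$ is faithful on the matrix algebra of any finite set of qubits. So $[U,A_j]=0$ for all three Paulis at the origin. This forces $U_P=0$ for every $P\ni0$, a contradiction.
\end{proof}

\subsection{The algorithm and its correctness}

Take $\CT$ and $c_0$ from Lemma~\ref{lem:sound} with $\zeta=\frac14$, and let $\ell$ be a large integer constant. Start from $G=0$. For $i=0,1,\dots$, as long as $\eta_i:=2^{-i}>\eta$, perform the following round.
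\begin{enumerate}
\item For each site $x$, list the \emph{candidates} $G'$. If $\dist(x,P)>\ell$, then $G'_P=G_P$. Otherwise $G'_P=G_P+\eta_iu_P$, clipped to $[-1,1]$, where $u_P\in\ell^{-1}\Z\cap[-1,1]$.
\item For each site, candidate and template in $\CT$, estimate $\psi(Y_x^{G'})$ to within $c_0\eta_i/4$, using fresh copies of the input state $\psi$.
\item At each site, select the candidate whose largest estimate, in absolute value, is smallest.
\item For each $P$, take the new $G_P$ from the candidate selected at one site of its support.
\end{enumerate}

\begin{lemma}\label{lem:correct}
Suppose that $\max_{x}\max_\CT|\psi(Y^H_x)|\le c_0\eta/4$, and that all estimates have the stated accuracy. Then the output satisfies $|G-H|_\infty\le\eta$.
\end{lemma}

\begin{proof}
We show by induction that round $i$ starts with $|G-H|_\infty\le\eta_i$. Fix $x$. Some candidate has error at most $\eta_i/\ell$ within distance $\ell$ of $x$, and at most $\eta_i$ elsewhere. For $\ell$ large enough, \eqref{eq:lip} shows that its tests are within $c_0\eta_i/4$ of those of $H$. Their values are then at most $c_0\eta_i/2$.

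The selected candidate $G'$ therefore has test values at most $c_0\eta_i$. So $\max_\CT|\psi(Y_x^{G'}-Y_x^H)|<2c_0\eta_i$. Also $|G'-H|_\infty\le2\eta_i$. Lemma~\ref{lem:sound}, applied at scale $2\eta_i$, gives $\max_{P\ni x}|G'_P-H_P|<\eta_i/2$.
\end{proof}

\subsection{Sample and time complexity}

By \eqref{eq:lip}, we may delete the terms of $G'$ beyond distance $R=O(\log^2(1/\eta))$ from $x$, at a cost of at most $c_0\eta_i/8$. The real and imaginary parts of each test are then bounded observables on a ball of radius $O(R)$. There are $O(1)$ of them per site, so they split into $O(R^d)$ groups with disjoint supports. Each group is measured on the same copies. Hoeffding's inequality and a union bound over all tests and rounds give the sample count \eqref{eq:N}.

In the bare model, a test is an integral of the unitaries $Oe^{iG't}A_je^{-iG't}$ and $e^{iG't}A_je^{-iG't}O$ against fixed integrable kernels. The filters can be chosen with efficiently computable kernels, and the integral can be cut off at $|t|=\polylog(1/\eta)$. We sample $t$ according to the modulus of the kernel and run a Hadamard test on the ball. This is a bounded estimator, and each run costs $\poly(1/\eta)$ gates. The total time is $n\poly(N)$.

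\begin{proof}[Proof of Theorem~\ref{thm:known}(a)]
Use the full model with $\psi=\sigma_t$. By Theorem~\ref{thm:H}(i) and \eqref{eq:budget}, $\sum_\CT\sum_x\int|\sigma_t(Y^H_x)|^2\rd t\le Cn$. So the times at which some test exceeds $c_0\eta/4$ form a set of measure at most $Cn/\eta^2$. At all other times Lemma~\ref{lem:correct} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unknown}]
Use the bare model with $\psi=\rho_t$. The algorithm then depends on neither $\lambda$ nor $g$. By Lemma~\ref{lem:born} and \eqref{eq:io}, the value of each bare test is within $O(\lambda^2)$ of the difference of two full tests in $\sigma_t$. This error is at most $c_0\eta/8$ when $\eta\ge C\lambda^2$. By Theorem~\ref{thm:H}(i) and \eqref{eq:budget}, these full tests are all at most $c_0\eta/16$ outside a set of times of measure $Cn/(\lambda\eta)^2$. Lemma~\ref{lem:correct} applies again.
\end{proof}

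\section{Learning from the qubits alone at arbitrary coupling}\label{sec:qubits}

At strong coupling the bare tests can be far from zero, and the full tests involve the reservoirs. In this section the full tests appear only in the analysis. Constants may depend on $\lambda$.

Let $Q$ be a cube of side $\ell$, and let $H_Q$ be the sum of the terms of $H$ inside $Q$. For a lattice Hamiltonian $G$ on $Q$, define the \emph{score}
\[
\CF_Q(G;\psi)=\beta\,\psi(G)+\Phi(G+V_Q).
\]
Here $V_Q$ is the coupling inside $Q$, and $\Phi$ is taken relative to $\omega_0$ on $\Alg_Q$. The score depends on $\psi$ only through the Pauli expectations $\psi(P)$. Call a site $x\in Q$ \emph{wrong} if $|G_P-H_P|\ge\eta$ for some $P\in\Gamma_Q$ with $P\ni x$. Call $G$ \emph{far} if at least $\eta|Q|$ sites are wrong.

\begin{lemma}\label{lem:gap}
For each $\eta$ there is $\Delta>0$ with the following property. For every large enough $\ell$ there are a finite set $\CT'$ of full templates and $\epsilon_0>0$ such that, whenever $Q\subseteq\Lambda$ has lowest corner $x$ and an even state $\psi$ satisfies $\max_{\CT'}|\psi(Y_x^H)|\le\epsilon_0$,
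\[
\CF_Q(G;\psi)-\CF_Q(H_Q;\psi)\ge2\Delta|Q|\qquad\text{for every far }G .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: no state is close to both equilibria.} Let $\psi'$ be an even state on $\Alg_Q$, and let $G$ be far. Apply Lemma~\ref{lem:sound} on the domain $Q$, at scale $2$ and with $\zeta=\eta/2$. At each wrong site, some test of $H_Q$ or of $G$ has absolute value at least $c_0$ in $\psi'$. Summing the squares and using the second bound of Theorem~\ref{thm:H}(i) gives
\begin{equation}\label{eq:both}
\D(\psi'\|\omega^G)+\D(\psi'\|\omega^{H_Q})\ge4\Delta|Q|,
\end{equation}
where $\Delta>0$ depends on $\eta$ but not on $\ell$.

\medskip\noindent\textbf{Step 2: exact KMS states.} Let $\psi$ be an even KMS state of $\tau^H$ on a finite or infinite $\Lambda\supseteq Q$. We use the Gibbs condition of Araki and Ion \cite{AI74}. Let $W$ be the sum of the terms of $H$ that cross the boundary of $Q$. The dynamics perturbed by $-W$ restricts to $\tau^{H_Q}$ on $\Alg_Q$. By uniqueness, $\psi_{-W}$ restricts to $\omega^{H_Q}$. Monotonicity of relative entropy and \eqref{eq:araki} give
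\[
\D(\psi|_Q\,\|\,\omega^{H_Q})\le\D(\psi\|\psi_{-W})\le2\beta\|W\|\le C|Q|/\ell .
\]
For large $\ell$ this is at most $\Delta|Q|/2$. By \eqref{eq:araki} and \eqref{eq:both},
\[
\CF_Q(G;\psi)-\CF_Q(H_Q;\psi)=\D(\psi|_Q\,\|\,\omega^G)-\D(\psi|_Q\,\|\,\omega^{H_Q})\ge3\Delta|Q| .
\]

\noindent\textbf{Step 3: compactness.} Fix such an $\ell$. If no $\CT'$ and $\epsilon_0$ exist, take a limit of counterexamples as in Step~1 of Lemma~\ref{lem:sound}. The limit state is KMS. Being far is a closed condition and the score is continuous, so in the limit some far $G$ has score gap at most $2\Delta|Q|$. This contradicts Step~2.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}(b)]
Choose $\ell\ge1/\eta$ as in Lemma~\ref{lem:gap}, and let $L_0=\ell/\eta$. Tile $\Lambda$ by cubes of side $\ell$, leaving an $O(\eta)$ fraction of the sites uncovered.

Call a time exceptional if the hypothesis of Lemma~\ref{lem:gap} fails for $\sigma_t$ on more than $\eta n/\ell^d$ cubes. At such a time $\sum_{\CT'}\sum_x|\sigma_t(Y_x^H)|^2\ge\epsilon_0^2\eta n/\ell^d$. By Theorem~\ref{thm:H}(i) and \eqref{eq:budget}, the time integral of the left side is $O_\eta(n)$. So the exceptional times have measure at most some $T_0$ independent of $n$.

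Measure $N_0$ copies in random single-qubit Pauli bases. This gives unbiased estimates $\hat m_P$ of $\tr[\rho_tP]$ with variance $O(1/N_0)$. Take $N_0$ large, depending on $\eta$ but not on $n$. By Markov's inequality, with probability at least $0.99$, all but an $\eta$ fraction of the cubes satisfy
\[
\beta\sum_{P\in\Gamma_Q}\big|\hat m_P-\tr[\rho_tP]\big|\le\Delta|Q|/4 .
\]

The score is $2\beta$-Lipschitz in each coefficient. So a fixed finite grid of Hamiltonians on $Q$ always contains one whose score is within $\Delta|Q|/4$ of that of $H_Q$. Store $\Phi(G+V_Q)$ for each grid point, to within $\Delta|Q|/4$. This table does not depend on $n$ or $H$. On each cube, output the grid point with the smallest estimated score. This takes time $O_\eta(n)$.

Consider a cube that passes the tests and has accurate estimates. Every estimated score is within $\Delta|Q|/2$ of the true one. So the output has score at most $\CF_Q(H_Q;\sigma_t)+\frac54\Delta|Q|$, and by Lemma~\ref{lem:gap} it is not far. The wrong sites of such cubes, the other cubes, and the terms inside no cube together account for an $O(\eta)$ fraction of the coefficients. Rescaling $\eta$ by a constant finishes the proof.
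\end{proof}

\appendix
\section{The threshold for unknown reservoirs}\label{app:lower}

\begin{proposition}\label{prop:lower}
Let $n=1$ and $H=-hZ$. For every small enough $\lambda$ there are $h,h'\in[0,1]$ with $|h-h'|\ge c\lambda^2$ and the following property. The states $\bar\rho_T$ for the parameters $(h,\lambda)$ and $(h',\lambda/2)$ converge to the same limit as $T\to\infty$. Hence a learner who is not told the coupling, and whose number of copies does not depend on $T$, cannot achieve accuracy below $c\lambda^2/2$ with probability $2/3$ for all large $T$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:H}(i), all full tests vanish in any weak-$*$ limit point of the time-averaged joint state. By Lemma~\ref{lem:char} and uniqueness, $\bar\rho_T$ converges to the restriction of $\omega^H$ to the qubit. The model is invariant under conjugation by $Z$ combined with a sign change of the first two flavors. So this restriction is determined by $m(h,\lambda)=\omega^H(Z)=\beta^{-1}\partial_h\Phi(H+V)$.

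The function $\Phi(H+V)$ is analytic in $(h,\lambda)$ and even in $\lambda$. Its imaginary-time Dyson expansion is
\[
\Phi(H+V)=\log\cosh\beta h+\lambda^2\beta\int_0^\beta\Big(1+2\,\frac{\cosh h(\beta-2s)}{\cosh\beta h}\Big)\Big(\int g^2fe^{s\nu}\rd\nu\Big)\rd s+O(\lambda^4).
\]
The inner integral is positive. For $h>0$ and $0<s<\beta$, the ratio of hyperbolic cosines has a strictly negative derivative in $h$. Hence, uniformly near $h=\frac12$,
\[
m(h,\lambda)=\tanh\beta h-K(h)\lambda^2+O(\lambda^4),\qquad K(h)>0 .
\]
So $m(\frac12,\lambda/2)-m(\frac12,\lambda)=\Theta(\lambda^2)$, while $\partial_hm$ is bounded above and away from zero. The intermediate value theorem gives $h'$ with $m(h',\lambda/2)=m(\frac12,\lambda)$ and $|h'-\frac12|=\Theta(\lambda^2)$.
\end{proof}

\end{document}
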